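# A Dichotomy for Decentralized Mechanisms in Nonconvex Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized pricing is known to reach the efficient dispatch of a power network when the nonconvexity of power flow leaves no duality gap. We determine what any decentralized mechanism can achieve without this property. For every network described by analytic constraints, including the full AC model, and every open class of private convex costs, exactly one of two alternatives holds. Either finitely many marginal-cost pricing processes find the global optimum to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ bits, or no mechanism with finite-dimensional messages is efficient and, up to a constant factor, no protocol improves on transmitting entire cost curves. On regular networks with no ceiling on costs, the first alternative holds exactly when every equilibrium in locational marginal prices is efficient. Thus, where these prices fail, every finite-dimensional replacement fails too.

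## I. INTRODUCTION

Electricity markets rest on the premise that a short list of prices can stand in for the cost information of the participants. In a convex network model the welfare theorems justify this premise, and the prices are the *locational marginal prices* (LMPs). Power flow is not convex, however. A dispatch can satisfy every marginal condition and still be inefficient.

Miehling and Teneketzis [1] asked for a mechanism that reaches the global optimum of a lossy, meshed network while costs remain private. They gave a pricing process for a quadratic approximation of power flow, under the condition that the prices at the two ends of each line have a positive sum. This leaves a basic question. When the condition fails, or the exact power flow equations are used, is a better mechanism needed, or is decentralization impossible? We answer this question for all mechanisms at once.

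Work on nonlinear electricity markets has concentrated on particular prices. Competitive equilibria under AC power flow are studied in [2], and sufficient conditions for a zero duality gap are given in [3], [4]. When there is a gap, prices are derived from local multipliers or convex relaxations and judged by the side payments they require [5]–[7]. These works do not bound what other mechanisms could do.

The framework for such bounds is the theory of message spaces [8], [9]. The closest result is due to Calsamiglia [10], who showed that no finite-dimensional mechanism is efficient on a class of economies whose nonconvex technology is itself private. In our setting all private data are strongly convex and the nonconvexity lies in one public set, so the answer depends on that set. Dierker [11] and Quinzii [12] gave sufficient conditions for marginal cost pricing to be efficient. Tian [13] showed that it is informationally efficient on the economies where it is efficient. Theorem 2 addresses the complementary case.

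We borrow several techniques. The crossing argument is standard [9], [14], as is the reduction from set disjointness for nonconvex objectives [15]. The encoding of gradients by increments comes from [16], and the use of linear perturbations of tame problems is in the spirit of [17].

This paper makes two contributions. **1)** *A dichotomy for all networks*: we give a necessary and sufficient condition for the existence of an efficient finite-dimensional mechanism. No communication rate lies strictly between logarithmic and that of full revelation (Theorem 1). **2)** *Universality of LMPs*: on regular networks, if any finite-dimensional mechanism is efficient, then so is every LMP equilibrium (Theorem 2). If every bus is flexible and only price floors are known, the existence of competitive equilibria is *necessary* for decentralization (Corollary 1). A ring of six identical lines shows that the approximation of [1] and the exact equations can fall on opposite sides of the dichotomy, even with positive prices.

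## II. ENERGY MARKET MODEL

There are $d$ units, each a generator or an elastic load. Unit $i$ has net output $x_i$ in a nondegenerate compact interval $I_i$ and incurs cost $c_i(x_i)$. For a load, the cost is the negative of its utility. Power is scaled so that $I_i\subseteq[-1,1]$, and we write $I=\prod_i I_i$. The network is represented by the set $X\subseteq I$ of *feasible dispatches*.

Our main example is the model of [1], in which voltage magnitudes are regulated to 1 p.u. The buses $n\in\mathcal N$ form a connected graph, unit $i$ is located at bus $n(i)$, and $s_n$ is the inelastic demand at bus $n$. A dispatch is feasible if there are angles $\theta$ such that

$$
\sum_{i:\,n(i)=n}x_i-s_n=f_n(\theta):=\sum_{m\sim n}g_{nm}(\theta_n-\theta_m)\quad(n\in\mathcal N),\qquad x\in I,\quad\theta\in\Theta. \tag{1}
$$

The angle of one slack bus is fixed at zero. The polytope $\Theta$ confines the angle difference on each line to a compact interval; flow limits take this form when $g_{nm}$ is increasing. The flow law is one of

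$$
g_{nm}(t)=B_{nm}t+\tfrac12G_{nm}t^2,\qquad g_{nm}(t)=B_{nm}\sin t+G_{nm}(1-\cos t),
$$

with $B_{nm},G_{nm}>0$. These are the *convex DC approximation* of [1] and the *exact AC law*, respectively.

### A. Knowledge Model

The function $c_i$ is known only to its owner. It is public that $c_i$ belongs to a class $\mathcal C_i$. We call $c=(c_1,\dots,c_d)\in\mathcal C:=\prod_i\mathcal C_i$ a *profile* and the pair $(X,\mathcal C)$ a *market*.

The set $X$ is public. In [1] the operating limits are private as well, which can only make the task harder. Participants follow the prescribed rules, and computation is unrestricted.

### B. Model Assumptions

Fix an integer $k\ge3$. For a function of one variable, $\|\cdot\|_r$ denotes the largest of the supremum norms of its derivatives of orders $0,\dots,r$. For a profile we take the maximum over units. The Euclidean norm is $|\cdot|$. Three assumptions hold throughout.

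**Assumption 1** *(tame network)*: $X$ is nonempty, compact and subanalytic.

This holds for any projection of a compact set defined by finitely many analytic equations and inequalities, and for finite unions and intersections of such projections. It therefore covers (1) and the full AC model, with variable voltages, reactive limits, contingency constraints and line switching.

**Assumption 2** *(open cost class)*: Each $\mathcal C_i$ is a nonempty set of convex functions in $C^k(I_i)$, open in $C^k(I_i)$ for the norm $\|\cdot\|_2$.

An example is the class of costs whose marginal cost lies strictly between a floor and a cap and whose curvature exceeds a given nonnegative number.

A profile $c$ has *margin* $\eta>0$ if every $C^k$ profile $\tilde c$ with $\|\tilde c-c\|_2\le\eta$ lies in $\mathcal C$. Subtracting $\eta t^2/2$ shows that then $c_i''\ge\eta$. Let $\mathcal C(M)$ be the set of profiles with margin $1/M$ and $\|c\|_k\le M$. These are product sets, and they increase to $\mathcal C$ as $M\to\infty$.

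**Assumption 3** *(separate ownership)*: Each unit is a separate participant.

The next two assumptions are used only in Section VI-B.

**Assumption 4** *(regular network)*: $X$ is given by (1) and is connected. Each $g_{nm}'$ is positive on the admissible angle differences. The Mangasarian–Fromovitz constraint qualification holds at every solution of (1): no nontrivial combination of the gradients of the active constraints, with nonnegative weights on the inequalities, vanishes.

**Assumption 5** *(no ceiling on costs)*: Each $\mathcal C_i$ is closed under the addition of nondecreasing convex $C^k$ functions.

Assumption 5 permits price floors and lower bounds on curvature, but excludes price caps.

## III. MAXIMIZING SOCIAL WELFARE

Maximizing welfare amounts to solving

$$
C^*:=\min_{x\in X}C(x),\qquad C(x):=\sum_{i=1}^dc_i(x_i). \tag{P}
$$

A capital letter will always denote the total cost of the corresponding profile. A dispatch $x\in X$ is *$\varepsilon$-efficient* if $C(x)\le C^*+\varepsilon$, and *efficient* if this holds with $\varepsilon=0$.

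**Definition 1 (Mechanism [8], [9]).** A mechanism consists of a message set $\mathcal M$, an outcome map $\mathcal M\to X$, and, for each participant $i$, a set of accepted messages that depends only on $c_i$.

1. It is *$\varepsilon$-efficient* on $\mathcal C(M)$ if, at every profile in $\mathcal C(M)$, some message is accepted by all participants, and every such message has an $\varepsilon$-efficient outcome.
2. It is *finite-dimensional* if $\mathcal M\subseteq\mathbb R^D$ for some $D$ and, near every profile in $\mathcal C(M)$, a message accepted by all can be selected continuously with respect to $\|\cdot\|_k$.

The continuity requirement is the usual one. It prevents many numbers from being packed into the digits of one. The messages may contain prices, side payments, the parameters of nonlinear tariffs, or anything else.

**Definition 2 (Protocol).** In a protocol the participants broadcast bits, over any number of rounds, and the transcript determines a point of $X$. The protocol is *$\varepsilon$-efficient* on $\mathcal C(M)$ if this point is $\varepsilon$-efficient at every profile in $\mathcal C(M)$. A randomized protocol must succeed with probability at least $2/3$ at each profile. We count bits in the worst case.

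The benchmark is *full revelation*, in which each participant transmits its cost curve to uniform accuracy $\varepsilon/(2d)$. A ball of $C^k$ functions on an interval has metric entropy $\Theta(\varepsilon^{-1/k})$ in the uniform norm [18]. Full revelation therefore uses $O(\varepsilon^{-1/k})$ bits.

## IV. SURPLUSES & EQUILIBRIA

In model (1), at nodal prices $\lambda$, the transmission companies jointly earn the merchandizing surplus $\Psi(\theta,\lambda)=-\lambda^\top f(\theta)$. We call $\theta\in\Theta$ *stationary* for $\lambda$ if $\nabla_\theta\Psi(\theta,\lambda)^\top(\theta'-\theta)\le0$ for all $\theta'\in\Theta$.

**Definition 3 (Equilibria).** An *LMP equilibrium* is a triple $(x,\theta,\lambda)$ such that

1. $(x,\theta)$ satisfies (1);
2. each $x_i$ maximizes $\lambda_{n(i)}t-c_i(t)$ over $t\in I_i$;
3. $\theta$ is stationary for $\lambda$.

We then call $x$ an *equilibrium dispatch*. The equilibrium is *competitive* if $\theta$ maximizes $\Psi(\cdot,\lambda)$ over $\Theta$.

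LMP equilibria are exactly the Karush–Kuhn–Tucker (KKT) points of (P) written with the constraints (1). The joint maximization of $\Psi$ is the task that the transmission companies carry out in [1].

## V. SOLUTION METHODOLOGY

We classify markets by how sharply the efficient dispatch can react to a small shift in marginal costs. A bounded reaction yields a convergent pricing process. A large reaction yields a family of profiles that any efficient mechanism must distinguish.

### A. Price Response

For a profile $q$ of polynomials and $\mu\in\mathbb R^d$, define

$$
W_q(\mu)=\max_{y\in X}\{\mu^\top y-Q(y)\}. \tag{2}
$$

This function is convex, and every maximizer is a subgradient. Where $W_q$ is differentiable, the maximizer is therefore unique and equals $\nabla W_q(\mu)$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and has compact support in $(-1,1)$. Put $\beta=8\|\chi\|_2$.

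**Definition 4 (Soft market).** The market is *soft* if there are a polynomial profile $q$ with some margin $\eta$, and a unit $i$, such that $W_q$ is analytic near $0$ and $\partial_i^2W_q(0)>\beta/\eta$.

We use two facts about globally subanalytic sets, which we call *tame*. They include all compact subanalytic sets and all semialgebraic sets.

**(F1)** Tame sets are closed under Boolean operations, products and projections. A function with a tame graph, defined on an open set, is analytic on a dense open tame subset [19].

**(F2)** There is a constant $L\ge1$, depending only on $d$, with the following property. Every bounded tame subset of $\mathbb R^d$ is a finite union of sets in each of which any two points $\mu,\mu'$ are joined by an arc of length at most $L|\mu-\mu'|$ [20], [21].

### B. The Pricing Process

Given $\eta>0$, put $\delta=\eta/(24d\beta L)$. A polynomial profile $q$ is a *proxy* for $c$ if, for every $i$,

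$$
\|q_i-c_i\|_2<3\delta,\qquad q_i''-c_i''>\delta\ \text{ on }I_i. \tag{3}
$$

Any polynomial at $\|\cdot\|_2$-distance less than $\delta$ from $c_i(t)+\delta t^2$ satisfies (3), so proxies exist. If $c$ has margin $\eta$, its proxies have margin $3\eta/4$.

**Lemma 1.** *Suppose that the market is not soft, and let $q$ be a polynomial profile with margin $3\eta/4$. There are finitely many Lipschitz maps $y^1,\dots,y^K:\mathbb R^d\to I$ with the following property. For every $c$ that has $q$ as a proxy, each map*

$$
\Phi^l(x)=y^l\big(\nabla Q(x)-\nabla C(x)\big)
$$

*is a contraction of $I$ with ratio $1/4$, and the fixed points $x^1,\dots,x^K$ satisfy*

$$
C(x)-C^*\ \ge\ \frac\delta4\,\min_l|x-x^l|^2\qquad\text{for all }x\in X. \tag{4}
$$

*Proof:* See Appendix A. ∎

By (4), every efficient dispatch is one of the fixed points. The maps $y^l$ do not depend on $c$, so a market operator can run the following process.

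**Algorithm 1 (Pricing process).**

1. Each participant announces a proxy $q_i$.
2. For each $l=1,\dots,K$, start from a fixed $x(0)\in I$. In round $r$, participant $i$ reports its marginal cost $\pi_i(r)=c_i'(x_i(r))$, and the operator sets $x(r+1)=y^l(\nabla Q(x(r))-\pi(r))$.
3. The participants report their costs at the $K$ limit points. The operator selects the cheapest one that lies in $X$.

### C. Soft Markets

In a soft market, two participants can encode arbitrarily many independent quantities in their cost curves, each of which affects the optimum.

**Lemma 2.** *Suppose that the market is soft. There are units $i\ne j$, constants $M,\kappa>0$, and a profile $c^0\in\mathcal C$ whose minimum cost $v$ is attained along an arc, such that the following holds.*

*For every integer $R\ge1$, put $h=\kappa R^{-k}$. There are smooth nonnegative functions $\varphi_l,\psi_l$ $(1\le l\le R)$ with $\sum_l\varphi_l\le1$ and $\sum_l\psi_l\le1$, and points $z^0,\dots,z^R\in X$. For $a,b\in[0,h]^R$, let $c^{ab}$ be obtained from $c^0$ by subtracting $\sum_la_l\varphi_l$ from $c_i^0$ and adding $\sum_lb_l\psi_l$ to $c_j^0$. Then:*

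*(i) $c^{ab}\in\mathcal C(M)$;*

*(ii) $C^{ab}\ge v$ on $X$ whenever $a\le b$ componentwise;*

*(iii) $C^{ab}(z^l)=v-a_l+b_l$ for $1\le l\le R$;*

*(iv) $z^0$ is a local minimizer of $C^{ab}$ on $X$, with value $v$.*

*Proof:* See Appendix B. ∎

## VI. ANALYSIS

### A. The Dichotomy

Asymptotic statements below refer to $\varepsilon\to0$. Their constants may depend on the market and on $M$.

**Theorem 1.** *Under Assumptions 1–3, exactly one of the following holds.*

**(A)** *Every profile has finitely many efficient dispatches. For every $M$, there are an efficient finite-dimensional mechanism on $\mathcal C(M)$ and a deterministic $\varepsilon$-efficient protocol on $\mathcal C(M)$ that uses $O(\log(1/\varepsilon))$ bits.*

**(B)** *Some profile has a continuum of efficient dispatches. For all sufficiently large $M$, no finite-dimensional mechanism is efficient on $\mathcal C(M)$. Every $\varepsilon$-efficient mechanism on $\mathcal C(M)$ has $2^{\Omega(\varepsilon^{-1/k})}$ messages, and the best $\varepsilon$-efficient protocol, deterministic or randomized, uses $\Theta(\varepsilon^{-1/k})$ bits.*

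*Alternative (B) holds if and only if the market is soft.*

*Proof:* The alternatives exclude each other. We show that (i) a market that is not soft satisfies (A), and (ii) a soft market satisfies (B).

*Part (i).* Every profile has a margin and a proxy, so by (4) it has finitely many efficient dispatches.

Fix $M$ and take $\eta=1/M$. Since $k\ge3$, the Arzelà–Ascoli theorem gives a finite $\delta/2$-net, in $\|\cdot\|_2$, for each factor of $\mathcal C(M)$. For each net point $\bar c_i$, choose a polynomial at distance less than $\delta/2$ from $\bar c_i(t)+\delta t^2$. Every participant then finds a proxy in a finite public list.

*The mechanism.* A message consists of the index of a proxy profile $q$ in this list and vectors $x^l\in I$ and $\pi^l,w^l\in\mathbb R^d$, for $l\le K$, that satisfy the public equations

$$
x^l=y^l(\nabla Q(x^l)-\pi^l).
$$

Padding with zeros places all messages in one space $\mathbb R^D$. Participant $i$ accepts if (3) holds and if $\pi_i^l=c_i'(x_i^l)$ and $w_i^l=c_i(x_i^l)$ for all $l$. The outcome is a point $x^l\in X$ with least $\sum_iw_i^l$, or an arbitrary point of $X$ if no $x^l$ is feasible.

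In a message accepted by all, the $x^l$ are the fixed points of Lemma 1, so the outcome is efficient. Such a message exists at every profile. It can be selected continuously near each profile, because (3) is an open condition and the fixed points of uniform contractions vary continuously.

*The protocol.* Run Algorithm 1 with $\pi_i(r)$ rounded to a nearest multiple of $2^{-r}$. The error $e_r=|x(r)-x^l|$ satisfies $e_{r+1}\le e_r/4+O(2^{-r})$, so $e_r=O(2^{-r})$. Since $|c_i''|\le M$, consecutive reports differ by $O(2^{-r})$. Each new report can thus be sent as an increment of $O(1)$ bits.

Stop after $O(\log(1/\varepsilon))$ rounds, when $2\sqrt d\,Me_r\le\varepsilon/2$ is guaranteed for all $l$. Replace each of the $K$ iterates by a nearest point of $X$. One of the resulting points is within $2e_r$ of an efficient dispatch and so is $\varepsilon/2$-efficient. The participants report their costs at these points to accuracy $\varepsilon/(4d)$, using $O(\log(1/\varepsilon))$ bits. The point with the least reported total is $\varepsilon$-efficient.

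*Part (ii).* Use the profiles of Lemma 2. The profile $c^0$ has a continuum of efficient dispatches.

Suppose that an $\varepsilon$-efficient mechanism has a message that all participants accept both at $c^{aa}$ and at $c^{bb}$. Acceptance depends only on a participant's own cost, so this message is also accepted by all at $c^{ab}$ and at $c^{ba}$. By (iii) and (iv), the minimum costs of these last two profiles sum to at most $2v-\max_l|a_l-b_l|$. By (ii), the outcome $x$ of the message therefore satisfies

$$
2v\le C^{aa}(x)+C^{bb}(x)=C^{ab}(x)+C^{ba}(x)\le2v-\max_l|a_l-b_l|+2\varepsilon.
$$

Hence

$$
\max_l|a_l-b_l|\le2\varepsilon. \tag{5}
$$

Let $\varepsilon=0$ and suppose that the mechanism is finite-dimensional. By (5), composing $a\mapsto c^{aa}$ with a local continuous selection gives a continuous injection from an open subset of $\mathbb R^R$ into $\mathbb R^D$. Invariance of domain gives $D\ge R$. This is impossible, since $R$ is arbitrary and $M$ does not depend on $R$.

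For small $\varepsilon>0$, take $R=\lfloor(\kappa/(4\varepsilon))^{1/k}\rfloor$, so that $h\ge4\varepsilon$. By (5), the profiles $c^{aa}$ with $a\in\{0,h\}^R$ require $2^R$ distinct messages.

Finally, run an $\varepsilon$-efficient protocol on $c^{ab}$ with $a,b\in\{0,h\}^R$. When it succeeds, its output satisfies $C^{ab}(x)\ge v$ if $a\le b$, and $C^{ab}(x)\le v-3h/4$ otherwise. Participants $i$ and $j$ can distinguish these cases with $O(1)$ more bits, by reporting $\sum_la_l\varphi_l(x_i)$ and $\sum_lb_l\psi_l(x_j)$ to accuracy $h/8$. The other participants have fixed costs and can be simulated.

The two participants have then decided whether the sets $\{l:a_l=h\}$ and $\{l:b_l=0\}$ are disjoint. Deciding disjointness of two subsets of $\{1,\dots,R\}$ with error at most $1/3$ requires $\Omega(R)$ bits [22]. Full revelation gives the matching upper bound. ∎

The lower bounds hold even when all but two of the cost functions are public. Alternative (A) does not require a zero duality gap. It holds, for example, whenever $X$ is a finite union of convex sets, since a strictly convex cost has at most one minimizer on each.

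Alternative (B) is a worst-case statement. By (F1), the polynomial profiles $q$ with $W_q$ analytic near $0$ are dense in $\mathcal C$. For such a $q$ and sufficiently small $\delta$, the profiles satisfying (3) form an open class. In that class every efficient dispatch solves $x=\nabla W_q(\nabla Q(x)-\nabla C(x))$, and the solution is unique by contraction. Thus each profile in an open dense set has a neighborhood of type (A). What fails in case (B) is the existence of one mechanism for the whole class.

### B. Universality of Locational Marginal Prices

In general, Algorithm 1 compares $K$ candidates. We now show that on a regular network no comparison is needed.

**Lemma 3.** *Under Assumption 4, the following hold for every profile $c$.*

*(i) If $x,y\in X$ and $y\le x$ componentwise, then $y=x$.*

*(ii) Every local minimizer of $C$ on $X$ is an equilibrium dispatch. For every equilibrium dispatch $x$ there is a constant $A$ such that $C(y)-C(x)\ge-A|y-x|^2$ for all $y\in X$.*

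*(iii) There is a continuous map $\Gamma:X\to X$ that fixes every equilibrium dispatch and satisfies $C(\Gamma(x))<C(x)$ at every other point.*

*Proof:* See Appendix C. ∎

**Theorem 2.** *Under Assumptions 1–5, the following are equivalent.*

*(a) The market is of type (A).*

*(b) At every profile, every equilibrium dispatch is a strict local minimizer of $C$ on $X$.*

*(c) At every profile, every equilibrium dispatch is efficient.*

*In particular, one inefficient LMP equilibrium at one profile implies all the conclusions of (B).*

*Proof:* *Part (i): (a) implies (b).* Let $x$ be an equilibrium dispatch for a profile $c$ with margin $2\eta$, and let $\delta$ correspond to $\eta$. We may assume that $x$ is not isolated in $X$. Put

$$
\omega=\liminf_{y\to x,\ y\in X\setminus\{x\}}\frac{C(y)-C(x)}{|y-x|^2}.
$$

By Lemma 3(ii), $\omega>-\infty$. It suffices to show that $\omega>0$. Suppose that $\omega\le0$. We will modify the costs so that $x$ becomes efficient with growth too weak for (4).

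Let $\alpha=\delta/8-\omega>0$. Choose smooth convex functions $u_i$ that equal $\alpha(t-x_i)^2$ near $x_i$ and satisfy $u_i'\ge-\eta$ everywhere. Write

$$
c_i+u_i=(c_i-\eta t)+(u_i+\eta t).
$$

The first summands form a profile with margin $\eta$. The second summands are nondecreasing and convex, and by Assumption 5 adding such functions preserves margins. So $c+u$ has margin $\eta$. Its lower limit at $x$ is $\delta/8$, and hence $x$ minimizes its total cost on a relatively open neighborhood $O$ of $x$ in $X$.

By Lemma 3(i) and compactness, there is $\rho>0$ such that each $y\in X\setminus O$ has $y_i>x_i+2\rho$ for some $i$. Add $S\max(t-x_i-\rho,0)^{k+1}$ to the cost of each unit $i$. For large $S$, the dispatch $x$ is efficient for the resulting profile. This profile still has margin $\eta$, and its lower limit at $x$ is still $\delta/8$.

By Theorem 1 the market is not soft, so Lemma 1 applies to this profile. The point $x$ is one of finitely many fixed points, and (4) shows that the lower limit is at least $\delta/4$. This is a contradiction.

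*Part (ii): (b) implies (c).* An efficient dispatch is an equilibrium dispatch, so it suffices to prove that the equilibrium dispatch is unique. We use a mountain-pass argument.

Suppose that $x\ne x'$ are equilibrium dispatches. Let $\ell^*$ be the infimum of the levels $\ell$ at which they lie in one connected component of $\{y\in X:C(y)\le\ell\}$. Such levels exist because $X$ is connected. For $\ell>\ell^*$ these components are nested, compact and connected. Their intersection $Z$ is therefore compact and connected. It contains $x$ and $x'$, and $C\le\ell^*$ on $Z$.

The set $Z$ has no isolated points. A point of $Z$ with $C=\ell^*$ is thus not a strict local minimizer, and by (b) it is not an equilibrium dispatch. It follows that $C<\ell^*$ on $\Gamma(Z)$. But $\Gamma(Z)$ is compact, is connected, and contains $x$ and $x'$. This contradicts the definition of $\ell^*$.

*Part (iii): (c) implies (a).* If (a) fails, the market is soft. In Lemma 2 take $R=1$, $a=h$ and $b=0$. Then $z^0$ is a local minimizer, and hence an equilibrium dispatch, with cost $v$. The dispatch $z^1$ costs $v-h$, so (c) fails. ∎

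Call the network (1) *flexible* if each bus has exactly one unit, the limits of that unit never bind (that is, $f_n(\Theta)+s_n\subset\operatorname{int}I_n$), $\Theta$ has nonempty interior, and each $g_{nm}'$ is positive on the admissible angle differences.

**Corollary 1.** *Consider a flexible network with price floors $\underline\lambda_n\in[-\infty,\infty)$ and cost classes*

$$
\mathcal C_n=\{c_n\in C^k(I_n):\ c_n'>\underline\lambda_n,\ c_n''>0\}.
$$

*The following are equivalent.*

*(a) The market is of type (A).*

*(b) Whenever $\lambda_n>\underline\lambda_n$ for all $n$, every $\theta$ that is stationary for $\lambda$ maximizes $\Psi(\cdot,\lambda)$ over $\Theta$.*

*(c) Every profile has a competitive equilibrium.*

*Proof:* Assumptions 2 and 5 are immediate, and $X=f(\Theta)+s$ is connected. In a vanishing combination of active constraint gradients, the $x$-components force the weights on the balance equations to be zero. An interior point of $\Theta$ then forces the remaining weights to be zero. So Assumption 4 holds.

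Assume (a). Let $\theta$ be stationary for a price vector $\lambda$ above the floors, and put $x=f(\theta)+s$. For small $\tau>0$, the costs $\lambda_nt+\tau(t-x_n)^2$ form a profile in $\mathcal C$ for which $(x,\theta,\lambda)$ is an LMP equilibrium. By Theorem 2, $x$ is efficient. Letting $\tau\to0$ gives $\lambda^\top y\ge\lambda^\top x$ for all $y\in X$, which is (b).

Assume (b). An efficient dispatch belongs to an LMP equilibrium with $\lambda_n=c_n'(x_n)>\underline\lambda_n$. By (b) this equilibrium is competitive.

Assume (c). At a competitive equilibrium, $C(y)>C(x)+\lambda^\top(y-x)\ge C(x)$ for all $y\in X\setminus\{x\}$. Every profile thus has a unique efficient dispatch, and Theorem 1 gives (a). ∎

Under the convex DC approximation, $\Psi(\cdot,\lambda)$ is concave when $\lambda_n+\lambda_m>0$ on every line. Floors with nonnegative edge-wise sums therefore give type (A), in agreement with [1].

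If instead all floors are negative and $0\in\Theta$, then every flexible network with at least one line is of type (B), under either flow law. Indeed, at a uniform negative price $\Psi$ is a positive multiple of the total losses. The point $\theta=0$ is then stationary but is not a maximizer.

## VII. NUMERICAL EXAMPLE

Under the exact AC law, type (B) occurs even when all prices are positive. Consider a flexible ring of six buses with price floors zero. Line $e$ joins bus $e$ to bus $e+1$, where bus $7$ means bus $1$. All lines have $G=1$ and $B=10$, up to a common scale.

Put $t_e=\theta_e-\theta_{e+1}$ and $t^*=\arctan(5/12)\approx22.6^\circ$. The limits are $|t_e|\le30^\circ$ for $e\le5$, and $|t_6|\le t^*$. Both flow laws have positive derivative on this range. Under the convex DC approximation, this market is of type (A).

Under the exact law $g(t)=10\sin t+1-\cos t$, we have

$$
g'(t^*)=\tfrac{125}{13},\quad g'(-t^*)=\tfrac{115}{13},\quad g''(t^*)=-\tfrac{38}{13},\quad g''(-t^*)=\tfrac{62}{13}.
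$$

Write $-\Psi=\sum_eP_e(t_e)$, where $P_e(t)=\lambda_eg(t)+\lambda_{e+1}g(-t)$. Take the operating point

$$
t_1=t_2=t_3=-t^*,\qquad t_4=t_5=t_6=t^*.
$$

Set $\lambda_6=10$, and determine the other prices from the equations $P_e'(t_e)=200$ for $e=5,4,\dots,1$. This gives

$$
\lambda_5=30,\quad\lambda_4=48.4,\quad\lambda_3\approx75.2,\quad\lambda_2\approx104.4,\quad\lambda_1\approx136.1.
$$

Only line 6 is congested, and $P_6'(t^*)=(125\lambda_6-115\lambda_1)/13<0$.

A feasible change $\Delta$ in the angle differences has $\sum_e\Delta_e=0$ and $\Delta_6\le0$. Hence $\sum_eP_e'\Delta_e=(P_6'-200)\Delta_6\ge0$, and the operating point is stationary. The angle $\theta_5$ can move in both directions, with $\partial\Psi/\partial\theta_5=0$ and

$$
\frac{\partial^2\Psi}{\partial\theta_5^2}=\frac{38(\lambda_4+\lambda_5)-62(\lambda_5+\lambda_6)}{13}=38.4>0.
$$

So the operating point does not maximize $\Psi$, and by Corollary 1 the market is of type (B). On this ring, no finite-dimensional mechanism is efficient for all increasing, strongly convex costs.

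## VIII. CONCLUSIONS & FUTURE WORK

An electricity market with private convex costs either can be cleared by finitely many pricing processes, or requires communication of the same order as full revelation. On regular networks with no ceiling on costs, locational marginal prices are efficient whenever any finite-dimensional mechanism is.

Three questions remain. First, our bounds concern accuracy on a fixed market. We do not bound the dependence of $K$, or of the operator's computation, on the size of the network. Second, the positive result assumes that operating limits are public. Third, if firms own several units, the upper bounds remain valid, but the lower bounds require the two units in Lemma 2 to have different owners. We do not know whether the dichotomy holds for arbitrary portfolios.

## APPENDIX

### A. Proof of Lemma 1

By (F1), $W_q$ is analytic on a dense open tame subset $U$ of the cube $(-\eta/4,\eta/4)^d$. For $\mu\in U$, the polynomial profile $q_i(t)-\mu_it$ has margin $\eta/2$, and its function (2) is $W_q(\mu+\cdot)$. Since the market is not soft, every diagonal entry of $\nabla^2W_q(\mu)$ is at most $2\beta/\eta$. This matrix is positive semidefinite, so its operator norm is at most $2d\beta/\eta$.

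Decompose $U=U_1\cup\dots\cup U_K$ as in (F2). Integration along arcs shows that $\nabla W_q$ is Lipschitz on each $U_l$ with constant $2d\beta L/\eta=1/(12\delta)$. Extend it from $U_l$ to $\mathbb R^d$ with the same constant, by Kirszbraun's theorem, and compose the extension with the projection onto $I$. This defines $y^l$.

By continuity, $y^l(\mu)$ lies in $X$ and is a maximizer in (2) for every $\mu\in\overline{U_l}$. The sets $\overline{U_l}$ cover the cube.

Let $q$ be a proxy for $c$. By (3), the map $\nabla Q-\nabla C$ is $3\delta$-Lipschitz on $I$ and takes values in the cube. In particular, each $\Phi^l$ is a contraction with ratio $1/4$.

Fix $x\in X$ and put $\mu=\nabla Q(x)-\nabla C(x)$. Choose $l$ with $\mu\in\overline{U_l}$, and let $y=\Phi^l(x)\in X$. The function $z\mapsto Q(z)-\mu^\top z-C(z)$ is $\delta$-strongly convex on $I$, and its gradient vanishes at $x$. Thus

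$$
Q(y)-\mu^\top y-C(y)\ \ge\ Q(x)-\mu^\top x-C(x)+\tfrac\delta2|y-x|^2.
$$

Since $y$ is a maximizer in (2), we also have $Q(y)-\mu^\top y\le Q(x)-\mu^\top x$. It follows that

$$
C(x)-C^*\ge C(x)-C(y)\ge\tfrac\delta2|\Phi^l(x)-x|^2.
$$

Finally, $|\Phi^l(x)-x|\ge\frac34|x-x^l|$ by the contraction property. This gives (4). ∎

### B. Proof of Lemma 2

Let $q$, $\eta$ and $i$ be as in Definition 4. Write $W=W_q$, and let $\mathbf e_i$ be the $i$th coordinate vector.

*Step 1: an arc of nearly constant cost.* Choose $\rho>0$ such that, on the closed ball of radius $2\rho$ about $0$, the function $W$ is analytic and $\partial_i^2W>\beta/\eta$. Let $H$ bound the norm of $\nabla^2W$ on this ball.

The map $p\mapsto\partial_iW(p\mathbf e_i)$ on $(-\rho,\rho)$ has an analytic inverse $p(t)$. Its domain contains an interval $J=[\bar t-w,\bar t+w]\subseteq I_i$, where $p(\bar t)=0$ and $0<w\le1$. For $t\in J$, put

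$$
\gamma(t)=\nabla W(p(t)\mathbf e_i)\in X,\qquad V(t)=Q(\gamma(t))=p(t)t-W(p(t)\mathbf e_i).
$$

Then $\gamma_i(t)=t$, $V'=p$, and $0<V''<\eta/\beta$. Also $v:=V(\bar t)=\min_XQ$.

Let $\tau=\min(1/H,\rho/\operatorname{diam}I)$. For $y\in X$ with $t=y_i\in J$, put $\mu=p(t)\mathbf e_i$ and $\nu=\tau(y-\gamma(t))$. By (2) and Taylor's theorem,

$$
(\mu+\nu)^\top y-Q(y)\le W(\mu+\nu)\le W(\mu)+\nu^\top\gamma(t)+\tfrac H2|\nu|^2.
$$

Rearranging gives

$$
Q(y)-V(y_i)\ge\tfrac\tau2|y-\gamma(y_i)|^2. \tag{6}
$$

*Step 2: making the cost constant.* Define $u(t)=\chi((t-\bar t)/w)\,(V(t)-v)$ on $J$, and $u=0$ elsewhere. On $J$ we have $|V'|\le w\eta/\beta$ and $0\le V-v\le w^2\eta/(2\beta)$. The product rule gives $\|u\|_2\le4\|\chi\|_2\,\eta/\beta=\eta/2$.

Let $c^0$ be the profile $q$ with $q_i$ replaced by $q_i-u$. It has margin $\eta/2$. If $y\in X$ and $y_i\notin J$, then $C^0(y)=Q(y)\ge v$. If $y\in X$ and $y_i\in J$, then (6) and the inequality $u\le V-v$ give

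$$
C^0(y)\ge v+\tfrac\tau2|y-\gamma(y_i)|^2. \tag{7}
$$

On the middle half $J_0$ of $J$ we have $C^0(\gamma(t))=v$. So the minimum $v$ is attained along an arc.

*Step 3: a second unit moves along the arc.* Suppose that $\gamma_j$ were constant on $J_0$ for every $j\ne i$. Then $V''=q_i''\ge\eta$ there, which contradicts $V''<\eta/\beta$. Hence there are a unit $j\ne i$, a number $\sigma\in(0,1]$ and a nondegenerate interval $[t_0,t_0+\ell]\subseteq J_0$ such that

$$
|\gamma_j'|\ge\sigma\ \text{ on }[t_0,t_0+\ell],\qquad|\gamma_j'|\le1/\sigma\ \text{ on }J.
$$

*Step 4: the perturbations.* Given $R$, put $r=\ell/R$, $t_l=t_0+lr$ and $z^l=\gamma(t_l)$ for $0\le l\le R$. For $1\le l\le R$, define

$$
\varphi_l(t)=\chi\!\left(\frac{8(t-t_l)}{\sigma^2r}\right),\qquad\psi_l(t)=\chi\!\left(\frac{2(t-\gamma_j(t_l))}{\sigma r}\right).
$$

The $\varphi_l$ have disjoint supports contained in $J$. The points $\gamma_j(t_l)$ are at least $\sigma r$ apart, so the $\psi_l$ also have disjoint supports. For $l\ge1$ we have $\varphi_l(z_i^l)=\psi_l(z_j^l)=1$, and all the perturbations vanish near $z^0$. This proves (iii) and (iv).

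Choose $\kappa>0$, independently of $R$, so that

$$
\kappa\,\|\chi\|_k\left(\frac8{\sigma^2\ell}\right)^k\le\frac\eta4,\qquad\kappa\le\frac{\tau\sigma^2\ell^2}{128}.
$$

The first inequality gives $\|c^{ab}-c^0\|_k\le\eta/4$. So (i) holds with $M=\max(4/\eta,\ \|c^0\|_k+\eta/4)$. The second gives $h\le\tau\sigma^2r^2/128$.

To prove (ii), let $a\le b$ and $y\in X$. If every $\varphi_l(y_i)$ vanishes, then $C^{ab}(y)\ge C^0(y)\ge v$. Otherwise $\varphi_l(y_i)>0$ for exactly one $l$. If $\psi_l(y_j)=1$, then $C^{ab}(y)\ge C^0(y)-a_l+b_l\ge v$. If $\psi_l(y_j)<1$, then

$$
|y_j-\gamma_j(y_i)|\ge|y_j-\gamma_j(t_l)|-\frac{|y_i-t_l|}\sigma\ge\frac{\sigma r}4-\frac{\sigma r}8=\frac{\sigma r}8.
$$

In this case (7) gives $C^0(y)\ge v+h$, and again $C^{ab}(y)\ge v$. ∎

### C. Proof of Lemma 3

*Step 1: a maximum principle.* Let $\theta,\theta'\in\Theta$ and $\zeta=\theta'-\theta$. By the mean value theorem,

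$$
f_n(\theta')-f_n(\theta)=\sum_{m\sim n}w_{nm}(\zeta_n-\zeta_m),
$$

with weights in a fixed compact subinterval of $(0,\infty)$. If $\zeta\ne0$, then $\zeta$ is not constant, since it vanishes at the slack bus. Some bus at which $\zeta$ is maximal then has a neighbor with a smaller value, and the sum at that bus is positive. By homogeneity and compactness, there is $\kappa_0>0$ such that

$$
\max_n\,[f_n(\theta')-f_n(\theta)]\ge\kappa_0|\theta'-\theta|. \tag{8}
$$

Let $(x,\theta)$ and $(y,\theta')$ satisfy (1). If $y\le x$, then (8) gives $\theta'=\theta$. The total outputs at each bus then agree, so $y=x$. This proves (i). In general, (8) bounds $|\theta'-\theta|$ by a constant multiple of $|y-x|$.

*Step 2: a curvature bound.* Write the constraints (1) as $F_\alpha(x,\theta)=0$ or $F_\alpha(x,\theta)\le0$. By the constraint qualification, every local minimizer of a smooth objective is a KKT point. This gives the first claim of (ii).

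Let $(x,\theta)$ be a KKT point of an objective that depends only on $x$ and has gradient $p$ there. Let $\nu$ be a multiplier vector. Then $|\nu|\le A_1|p|$, for a constant $A_1$ that depends only on the network. Otherwise, normalizing a sequence of multipliers and passing to a limit would violate the constraint qualification.

Let $(y,\theta')$ be feasible, and put $\Delta=(y-x,\theta'-\theta)$. Stationarity, complementary slackness and Taylor's theorem give

$$
p^\top(y-x)=-\sum_\alpha\nu_\alpha\nabla F_\alpha(x,\theta)^\top\Delta\ \ge\ -\sum_\alpha\nu_\alpha F_\alpha(y,\theta')-A_2|\nu||\Delta|^2.
$$

Each $\nu_\alpha F_\alpha(y,\theta')$ is nonpositive. By Step 1, there is therefore a constant $A_0$, depending only on the network, such that

$$
p^\top(y-x)\ge-A_0|p|\,|y-x|^2\qquad\text{for all }y\in X. \tag{9}
$$

Taking $p=\nabla C(x)$ and using the convexity of $C$ completes the proof of (ii).

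*Step 3: the descent map.* Suppose that $x$ is a KKT point for the objective $\frac12|y-z|^2$. Then (9), with $p=x-z$, gives

$$
|y-z|^2-|x-z|^2\ge(1-2A_0|x-z|)\,|y-x|^2\qquad\text{for all }y\in X.
$$

So if $2A_0|x-z|<1$, then $x$ is the unique point of $X$ nearest to $z$. Every nearest point is such a KKT point. The projection $\Pi$ onto $X$ is therefore single-valued, and by compactness continuous, at distances less than $1/(2A_0)$ from $X$.

Choose $\tau>0$ with $2A_0\tau\max_I|\nabla C|<1$ and $\tau\|c\|_2<1$, and put

$$
\Gamma(x)=\Pi(x-\tau\nabla C(x)).
$$

This map is continuous. By the preceding paragraph, $\Gamma(x)=x$ exactly when $x$ is a KKT point of (P), that is, an equilibrium dispatch.

The point $\Gamma(x)$ is at least as close to $x-\tau\nabla C(x)$ as $x$ is. Hence $\nabla C(x)^\top(\Gamma(x)-x)\le-|\Gamma(x)-x|^2/(2\tau)$, and

$$
C(\Gamma(x))\le C(x)-\tfrac12\left(\tau^{-1}-\|c\|_2\right)|\Gamma(x)-x|^2.
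$$

This proves (iii). ∎
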